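# Infine Constraints, Quasiarcs and Solution Curves of Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n-1$ locally Lipschitz equations in $n$ unknowns such that every nontrivial linear combination of them is nonconstant and infine. Equivalently, Clarke's generalized Jacobian has maximal rank. Allowing $n$ to vary, we determine all solution sets of such systems up to local bi-Lipschitz equivalence. Near each of its points the solution set is a doubling arc of bounded turning, and conversely every doubling metric arc of bounded turning occurs. In particular, for every $D>1$ a solution curve can have an open piece of Hausdorff dimension $D$ on which every point is a Kuhn–Tucker point of every locally Lipschitz objective.

## 1. Introduction

The multiplier of an equality constraint can have either sign. For this reason Sach, Lee and Kim [15] singled out the *infine* functions, which are meant to play the role that affine functions play in convex programming. For a system $h(x)=0$ it is natural to ask that every function $\langle\mu,h\rangle$ with $\mu\ne0$ be nonconstant and infine. We then call $h$ *scalarly infine*. By a criterion in [15], this is exactly Clarke's maximal rank condition. If $h$ is of class $C^1$, its solution set is then a $C^1$ manifold. We ask what the solution set can be when $h$ is only Lipschitz.

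If all matrices of the generalized Jacobian are invertible on one common subspace, the solution set is a Lipschitz manifold by Clarke's theorem [5, Section 7.1]. Maximal rank does not provide such a subspace, as was shown by Izmailov [10] and by Bartl and Fabian [4]. Under maximal rank alone, $h$ is open [14], has continuous local right inverses [2], and on compact manifolds can be approximated by smooth fibrations [11]. For an arbitrary Lipschitz map $\mathbb R^n\to\mathbb R^{n-1}$, the structure of almost every level set is studied in [1]. These results do not determine the metric structure of an individual solution set.

We settle the question for systems with one degree of freedom. Call a metric arc a *quasiarc* if it is doubling and of bounded turning. We prove the following.

1. The solution set of a scalarly infine map $\mathbb R^n\to\mathbb R^{n-1}$ is locally a quasiarc.
2. There is no other restriction. Every quasiarc is bi-Lipschitz equivalent to a piece of such a solution set, with $n$ depending only on the constants of the arc.
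3. For any positive number of degrees of freedom, maximal rank guarantees no parametrization of solutions with a Hölder exponent independent of $n$. With one degree of freedom, the Kuhn–Tucker conditions can be vacuous on an open part of the feasible set.

The second statement is the main result. The class considered is larger than the one defined by the qualification (CQ) of [15], and we do not prove that statement under (CQ); see Remark 5.1.

Several ideas in the proof come from metric geometry. Our subdivision of a quasiarc is a variant of the dyadic models of Herron and Meyer [8]. The colouring argument of Section 3 goes back to Assouad [3], and an almost isometric version for snowflaked metrics is due to Har-Peled and Mendel [7]. That quasiarcs admit bi-Lipschitz embeddings in Euclidean spaces was proved by David, Eriksson-Bique and Vellis [6]. We need a special embedding, and then a system of equations of maximal rank that vanishes on it.

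Section 2 recalls the tools and proves the first statement. Section 3 replaces the metric of a quasiarc by a model metric and constructs almost monotone coordinates. Section 4 constructs a functional on paths that rewards motion in the direction of the arc. Section 5 combines the two constructions and gives the applications.

## 2. Preliminaries

For a locally Lipschitz map $h:\mathbb R^n\to\mathbb R^m$, let $\partial h(x)$ be Clarke's generalized Jacobian, which for $m=1$ is the Clarke subdifferential. By [5, Theorem 2.6.6],
$$\partial\langle\mu,h\rangle(x)=\mu^{T}\partial h(x).\tag{2.1}$$

A locally Lipschitz function $f$ is *infine on $\mathbb R^n$ at $x_0$* [15] if for all $x\in\mathbb R^n$ and $\xi\in\partial f(x_0)$ some $\eta$ satisfies $f(x)-f(x_0)=\langle\xi,\eta\rangle$. This holds if and only if $f$ is constant or $0\notin\partial f(x_0)$ [15, Corollary 3.1].

DEFINITION 2.1. The map $h$ is *scalarly infine at $x_0$* if, for every $\mu\ne0$, the function $\langle\mu,h\rangle$ is nonconstant and infine on $\mathbb R^n$ at $x_0$.

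By (2.1), this means that every matrix in $\partial h(x_0)$ has rank $m$.

An *arc* is a metric space homeomorphic to $[0,1]$. We order it and write $[s,t]$ for its subarcs.

DEFINITION 2.2. An arc $(A,d)$ is a *quasiarc with constant $C_0$* if every ball is covered by $C_0$ balls of half the radius (doubling) and $\operatorname{diam}[s,t]\le C_0\,d(s,t)$ for all $s\le t$ (bounded turning).

These are the quasisymmetric images of $[0,1]$, by a theorem of Tukia and Väisälä [16] that we shall not need. The class is invariant under bi-Lipschitz maps.

The *injective hull* of a compact metric space $(A,\rho)$ is the set
$$E=\Big\{f:A\to\mathbb R\ :\ f(w)=\sup_{v\in A}\big(\rho(v,w)-f(v)\big)\ \text{ for all }w\in A\Big\}\tag{2.2}$$
with the supremum distance. We use the following facts of Isbell [9]; see also [12].

- The map $w\mapsto\rho(w,\cdot)$ embeds $A$ isometrically in $E$. With this identification, $f(w)$ is the distance from $f$ to $w$.
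- Any two points of $E$ are joined by a geodesic.
- A Lipschitz map from a subset of a metric space into $E$ extends to the whole space with the same constant.

PROPOSITION 2.1. *Let $h:\mathbb R^n\to\mathbb R^{n-1}$ be locally Lipschitz and scalarly infine at a zero $x_0$. Then $x_0$ has a neighbourhood in $h^{-1}(0)$ which is a quasiarc, and $x_0$ is not one of its endpoints.*

*Proof.* By upper semicontinuity of $\partial h$, there is a compact convex set $\mathcal K$ of matrices of rank $n-1$ that contains $Dh$ almost everywhere near $x_0$. On an open ball $B$ about $x_0$, mollification gives smooth maps $h_j\to h$ with $Dh_j\in\mathcal K$. Let $\Lambda$ bound the norms of the matrices $T\in\mathcal K$ and of their pseudoinverses $T^+$. Let $\Gamma$ and $\Gamma_j$ be the zero sets of $h$ and $h_j$ in $B$.

Let $C_\pm$ be the set of vectors $v\ne0$ such that $Tv=0$ and $\pm\det\binom{T}{v^T}>0$ for some $T\in\mathcal K$. Then $C_-=-C_+$, and both sets are closed in $\mathbb R^n\setminus\{0\}$. They are disjoint, because the determinant does not vanish on the convex set $\{T\in\mathcal K:Tv=0\}$. By the mean value theorem, the difference of two distinct points of $\Gamma$, or of $\Gamma_j$, lies in $C_+\cup C_-$. Write $x\prec y$ if $y-x\in C_+$.

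The ordered pairs of distinct points of a circle form a connected set. Hence no component of the smooth curve $\Gamma_j$ is a circle. Each component is an open arc, ordered by $\prec$.

On a smaller ball $B'$ and for large $j$, solve $\dot z=-Dh_j(z)^+h_j(z(0))$ up to time $1$. This defines a continuous map $P_j:B'\to\Gamma_j$ with $|P_jz-z|\le\Lambda|h_j(z)|$. Its image lies in one component. For distinct $x,y\in\Gamma\cap B'$ we have $x\prec y$ if and only if $P_jx\prec P_jy$ for large $j$. So $\prec$ is a linear order on $\Gamma\cap B'$, and it is an open relation.

If $x\prec z\prec y$, then $P_jz$ lies in the image under $P_j$ of the segment from $x$ to $y$. Therefore
$$|z-x|\le(1+\Lambda^2)|y-x|.\tag{2.3}$$
A Hausdorff limit of these images is a continuum in $\Gamma$ joining $x$ to $y$. It lies in $B'$ if $x$ and $y$ are close to $x_0$.

Both ends of the component through $P_jx_0$ cross a given small sphere about $x_0$. In the limit we obtain points $a\prec x_0\prec b$ of $\Gamma$ on this sphere. By (2.3), the set $J=\{z\in\Gamma\cap B':a\preceq z\preceq b\}$ is a compact neighbourhood of $x_0$ in $\Gamma$. A continuum in $\Gamma\cap B'$ joining $a$ to $b$ contains $J$ and retracts onto it, so $J$ is connected. A metric continuum with an open linear order is an arc. It has bounded turning by (2.3), and it is doubling as a subset of $\mathbb R^n$. □

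## 3. A model metric and almost monotone coordinates

In this section and the next, $(A,d)$ is a quasiarc with constant $C_0$ and diameter $1$. Put $K=10^6$. Let $G$ be a large even integer, and put $M=G^2$ and $\lambda=1/M$.

We divide $A$ into nested subarcs called *cells*. A cell of level $k$ will have diameter in $[\lambda^k,4\lambda^k]$, and $A$ is the only cell of level $0$.

Given a cell $I$ of level $k$, cut off successive subarcs of diameter $\lambda^{k+1}$ as long as possible, and join the remainder to the last of them. We obtain $q$ pieces with diameters in $[\lambda^{k+1},2\lambda^{k+1}]$. Since $\lambda^k<(q+1)\lambda^{k+1}$, we have $q\ge M$.

- If $q\ge2M$, call $I$ *rough*. Its children are these $q$ pieces.
- If $q<2M$, call $I$ *flat*. Merge $q-M$ disjoint pairs of neighbouring pieces, so that $I$ has exactly $M$ children.

The left endpoints of the pieces are $\lambda^{k+1}/C_0$-separated. By doubling, $q\le N$ for a number $N\ge2M$ that is bounded by a polynomial in $M$ depending only on $C_0$. We can therefore fix $G$, depending only on $C_0$, so that
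$$G\ge10^8K\log_2N.\tag{3.1}$$

Next we give each cell of positive level a *weight* $e$. The children of a flat cell have weight $1/2$. The $i$-th of the $q$ children of a rough cell has weight
$$e_i=\max\big\{\omega,\ \tfrac12(1-1/G)^{\min(i-1,\,q-i)}\big\},$$
where $\omega\in(0,1/2]$ is chosen so that $\sum e_i=M$. This is possible because the sum is at most $G$ for $\omega=0$ and at least $M$ for $\omega=1/2$. From $M\le G+q\omega$ we get $\omega\ge1/N$. First and last children always have weight $1/2$, so the weights of adjacent cells of one level have ratio at least $1-1/G$. Consequently:

(W) All weights lie in $[1/N,1/2]$. Two cells of one level that are at most $G/2$ steps apart have weights differing by a factor of at most $2$.

Identify $A$ with $[0,1]$ so that a child of a flat cell takes up the fraction $\lambda$ of the length of its parent, and the $i$-th child of a rough cell takes up the fraction $\lambda e_i$. This identification is a homeomorphism, since both diameters and lengths of cells tend to zero. We write $|I|$ for length, and $u(I)$ for the increment of a function $u$ over an interval $I$.

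Call a cell *principal* if it is $A$ or a child of a rough cell. Call it *marked* if it is principal or rough. Let $u_k:A\to\mathbb R$ be continuous and affine on each cell $I$ of level $k$, with $u_k(0)=0$ and
$$u_k(I)=\begin{cases}1&\text{if $I$ is marked},\\ u_{k-1}(I)&\text{otherwise.}\end{cases}$$
Thus $0<u_k(I)\le1$ for these cells, and $u_{k-1}(J)\le u_k(J)$ for every interval $J$. For $J=[s,t]$ put
$$\rho_k(J)=\lambda^k\min\{u_k(J),3\},\qquad \rho(s,t)=\rho(J)=\sum_{k\ge0}\rho_k(J).\tag{3.2}$$
Each $\rho_k$ is a metric that is monotone under inclusion of intervals, and so is $\rho$.

LEMMA 3.1. *For a cell $I$ of level $k$ and $0\le j\le k$, put $a_j(I)=\lambda^{j-k}u_j(I)$. Then $\max_j a_j(I)=1$ and $\sum_j a_j(I)\le\sum_j\sqrt{a_j(I)}\le8$.*

*Proof.* Passing to a child multiplies $a_0,\dots,a_k$ by $1$ if the parent is flat, and by the weight of the child if the parent is rough. The new term $a_{k+1}$ equals $1$ for a marked child and $\lambda a_k$ for an unmarked one. Hence all $a_j\le1$, with equality at the level of the smallest principal cell containing $I$.

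Put $c=1/(1-\sqrt\lambda)$ and $S(I)=\sum_{j<k}\sqrt{a_j(I)}+c\sqrt{a_k(I)}$. Then $S(A)=c$. An unmarked child has the same $S$ as its parent, and a marked child of a flat cell has at most $S+c$. A child of a rough cell has at most $S/\sqrt2+c$. By induction, $S\le6c$ on flat cells and $S\le7c\le8$ on rough cells. □

In particular, $\rho(I)\le9\lambda^k$ for a cell of level $k$. For a nondegenerate interval $J$ put
$$b(J)=\max\big\{\lambda^k|I\cap J|/|I|\ :\ k\ge0,\ I\text{ a cell of level }k\big\}.$$
The maximum is attained at a principal cell, because $\lambda^k/|I|$ does not change on passing to a flat parent. Since $u_j$ is affine on cells of level $k\ge j$, we have
$$\rho_j(J)\le b(J)\sum_I a_j(I)\qquad(j\le k),\tag{3.3}$$
where $I$ runs over the cells of level $k$ that overlap $J$.

LEMMA 3.2. *We have $b(J)\le\rho(J)\le20\,b(J)$ and $\sum_k\sqrt{\rho_k(J)}\le18\sqrt{\rho(J)}$. The metrics $\rho$ and $d$ are bi-Lipschitz equivalent, with constants depending only on $C_0$.*

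*Proof.* If the principal cell attaining $b(J)$ has level $k$, then $\rho_k(J)\ge b(J)$.

Let $k_0$ be the first level at which $J$ contains a cell, so that $\lambda^{k_0}\le b(J)$. If $k_0>0$, then $J$ is covered by at most two cells of level $k_0-1$. Use (3.3) and Lemma 3.1 for the levels below $k_0$, and $\rho_k\le3\lambda^k$ for the others. This gives $\rho(J)\le16b(J)+4b(J)$ and $\sum\sqrt{\rho_k(J)}\le(16+2)\sqrt{b(J)}$.

Finally, both $\rho(J)$ and the $d$-diameter of $J$ lie between $\lambda^{k_0}$ and $18\lambda^{k_0-1}$. Bounded turning completes the proof. □

From now on $A$ carries the metric $\rho$.

PROPOSITION 3.1. *For $0<\delta<1$ there are functions $x_1,\dots,x_n:A\to\mathbb R$, with $n\ge2$ depending only on $C_0$ and $\delta$, such that for all $s<t$*
$$-\tfrac12\rho(s,t)\le x_i(t)-x_i(s)\le\rho(s,t)\quad(1\le i\le n),\qquad \max_i\big(x_i(t)-x_i(s)\big)\ge(1-\delta)\rho(s,t).$$

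*Proof.* Choose $\beta>0$ with $18\sqrt\beta\le\delta/3$. Call a level $k$ *significant* for $J$ if $\rho_k(J)\ge\beta\rho(J)$. By Lemma 3.2, the other levels contribute at most $\delta\rho(J)/3$ to $\rho(J)$.

If $k$ is significant, then $\rho(J)\le3\lambda^k/\beta$. So $J$ contains no cell of level $k-i$ once $M^i>3/\beta$. Hence $J$ meets at most $n_1$ cells of level $k$, where $n_1$ depends only on $N$ and $\beta$. By (3.3):

(S) If $j\le k$ are both significant for $J$, then $J$ meets a cell $I$ of level $k$ with $a_j(I)\ge\beta/n_1$.

Choose $P\ge n_1+3$ so large that, for all $J$,
$$3\sum_k\lambda^k\min\{u_k(J)/P,\,1\}\le\delta\rho(J)/3.\tag{3.4}$$
This is possible uniformly in $J$. Indeed, with $k_0$ as above, $u_k(J)\le2$ for $k<k_0$, while $u_k(J)\le2N^{k-k_0+1}$ for $k\ge k_0$, and $\lambda^{k_0}\le\rho(J)$.

Let $\phi$ vanish outside $[0,2P]$ and interpolate linearly the values $0,3,3,0$ at $0,3,P,2P$. A *tooth* $(k,c)$ is the function $\lambda^k\phi(u_k-c)$, where $c\in\delta\mathbb Z\cap[0,u_k(1)]$. Consider a sum of teeth of level $k$ whose parameters $c$ are more than $2P$ apart. Its increment over $J$ lies between
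$$-3\lambda^k\min\{u_k(J)/P,1\}\quad\text{and}\quad\rho_k(J).\tag{3.5}$$

Say that distinct teeth $(j,c')$ and $(k,c)$ *conflict* if, for some $J=[s,t]$, both levels are significant, $|u_j(s)-c'|\le3P$ and $|u_k(s)-c|\le3P$. We claim that $(k,c)$ conflicts with boundedly many teeth of levels $j\le k$.

By (S) with $j=k$, such an interval $J$ meets a cell $I$ of level $k$ with $u_k(I)\ge\beta/n_1$. On this cell $|u_k-c|\le4P$, so there are at most $8Pn_1/\beta$ possible cells $I$. By (S) again, $a_j(I')\ge\beta/n_1$ for a cell $I'$ within $n_1$ steps of $I$. By Lemma 3.1, each $I'$ allows at most $8n_1/\beta$ levels $j$. Finally, $u_j$ varies by at most $6P$ on $\{|u_k-c|\le3P\}$, so each $j$ allows at most $12P/\delta+1$ values of $c'$. This proves the claim.

Colour the teeth greedily, in order of increasing level, so that conflicting teeth have different colours. Boundedly many colours suffice. For each set $F$ of colours, take the teeth with colour in $F$. Discard every tooth $(k,c)$ for which another of these teeth $(k,c')$ has $|c-c'|\le2P$, and let $x_F$ be the sum of the rest. The functions $x_F$ are our coordinates. The two-sided bound follows from (3.4) and (3.5).

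Given $J=[s,t]$, select at each significant level $k$ the tooth with $c\le u_k(s)<c+\delta$. Let $F$ consist of the colours of the selected teeth. No selected tooth is discarded, because any other tooth of its level within $2P$ of it conflicts with all the selected teeth. At a significant level $u_k$ maps $J$ into $[c,c+P]$, so this level contributes at least
$$\lambda^k\min\{u_k(J),3-\delta\}\ge(1-\delta/3)\rho_k(J).$$
Therefore $x_F(t)-x_F(s)\ge\big((1-\delta/3)^2-\delta/3\big)\rho(J)\ge(1-\delta)\rho(J)$. □

## 4. A path functional on the injective hull

Let $E$ be the injective hull of $(A,\rho)$. A *path* is a rectifiable curve $\gamma:[0,L]\to E$ parametrized by length. If it runs from $s\in A$ to $t\in A$, its *excess* is $\varepsilon=L-\rho(s,t)$. A functional on paths is *additive* if it adds under concatenation and changes sign under reversal. Let $Z_\nu$ be the finite set of endpoints of cells of level $\nu$.

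PROPOSITION 4.1. *There is $\delta\in(0,1)$, depending only on $C_0$, with the following property. For every $\nu$ there are a function $V:Z_\nu\to\mathbb R$ and an additive functional $\Omega$ on all paths in $E$ such that each path $\gamma$ of length $L$ from $s\in Z_\nu$ to $t\in Z_\nu$ satisfies*
$$V(t)-V(s)+\Omega(\gamma)+(1-\delta)L\ \ge\ \begin{cases}\rho(s,t)&\text{if }s\le t,\\ \rho(s,t)/2&\text{if }s>t.\end{cases}$$

The functional will have one term for each rough cell. That term counts, with sign, the children which the path passes while it is close to $A$. We first study one level.

*From here to the end of the proof of Lemma 4.2, fix $k\ge1$ and measure all distances in the unit $\lambda^k$.* In particular, $\rho$ stands for $\lambda^{-k}\rho$. Put
$$\ell=\frac3{1-\lambda}\le4,\qquad \sigma(v,w)=\sum_{j<k}\lambda^{j-k}\min\{|u_j(v)-u_j(w)|,3\},\qquad D=\sum_{j<k}\lambda^{j-k}u_j.$$
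The metric $\sigma$ is monotone under inclusion, and $\sigma\le\rho\le\sigma+\ell$. Moreover,
$$\begin{aligned}\rho(v,w)&=\sigma(v,w)+\ell&&\text{if }|u_k(v)-u_k(w)|\ge3,\\ \sigma(v,w)&=|D(v)-D(w)|&&\text{if }|u_{k-1}(v)-u_{k-1}(w)|\le3.\end{aligned}\tag{4.1}$$
By Lemma 3.1, $e(I)\le D(I)\le16e(I)$ for a cell $I$ of level $k$, and $D$ increases by at least $M$ over a cell of level $k-1$.

For $w\in A$, choose a cell of level $k$ containing $w$, let $e(w)$ be its weight, and put $r(w)=Ke(w)$. Suppose that $e(w)<1/4$. Then $w$ lies in a rough cell of level $k-1$. By (W), its $\sigma$-distance from the endpoints of that cell is at least $G/8$. Also
$$e(w)<\tfrac14\ \text{ and }\ |u_k(v)-u_k(w)|<3\quad\Longrightarrow\quad\sigma(v,w)\le160\,e(w)<r(w),\tag{4.2}$$
because at most five cells, each of weight at most $2e(w)$, cover the arc between $v$ and $w$.

Define Lipschitz functions on $E$ by
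$$H(f)=\inf_{w\in A}\big(f(w)-r(w)\big)-\ell/2,\qquad \chi(f)=\min\{1,\max\{0,NH(f)\}\}.$$
The *zone* of level $k$ is the set $\{0\le H\le1/N\}$. A point $f$ of the zone satisfies $f(v)\ge\ell/2+r(v)$ for all $v$. It has a *base point*, meaning a point $w$ with $f(w)\le\ell/2+2r(w)$. Every $f$ with $H(f)\le1/N$ is within distance $K$ of $A$. Since $K<M$, the zones of different levels are disjoint.

LEMMA 4.1. *If $f$ lies in the zone and has base point $w$, then*
$$|f(v)-\ell/2-\sigma(v,w)|\le3r(w)\qquad\text{for all }v\in A.$$

*Proof.* We have $f(v)\ge\rho(v,w)-\ell/2-2r(w)$. This gives the lower bound if $|u_k(v)-u_k(w)|\ge3$, by (4.1). It also gives it if $e(w)\ge1/4$, since then $r(w)\ge\ell$. In the remaining case use (4.2) and $f(v)\ge\ell/2$. By (2.2), the lower bound now yields
$$f(v)\le\sup_{v'}\big(\ell+\sigma(v,v')-\ell/2-\sigma(v',w)+3r(w)\big)\le\ell/2+\sigma(v,w)+3r(w).\qquad\square$$

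Let $Q$ be a rough cell of level $k-1$. Let $Q^+$ be its union with the adjacent cells of that level, and let $p$ be the left endpoint of $Q^+$. By (4.1), $\sigma(v,w)=|D(v)-D(w)|$ on $Q^+$. Let $Y\subset\mathbb R$ be the image of $Q$ under $D$.

Let $u_Q$ agree with $u_k$ on $Q$ and be extended continuously by constants on both sides. Let $\psi$ equal $u_k\circ D^{-1}$ on $Y$, extended to $\mathbb R$ in the same way. The function $\psi$ is nondecreasing and $N$-Lipschitz, and its oscillation is at most $N$. Put
$$X(f)=D(p)-\ell/2+\min_{v\le p}f(v),\qquad g(w)=D(p)+\min_{v\le p}\sigma(v,w).$$
Then $X$ is $1$-Lipschitz on $E$. The function $g$ is nondecreasing, is $1$-Lipschitz for $\sigma$, and equals $D$ on $Q^+$. Outside $Q^+$ its values are at distance at least $M$ from $Y$. Thus $\psi\circ g=u_Q$. We also have
$$|X(w)-g(w)|\le\ell/2\ \ (w\in A),\qquad |X(f)-g(w)|\le3r(w)\ \ (f\text{ in the zone, with base point }w),\tag{4.3}$$
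the second by Lemma 4.1. Finally, for every $w\in A$,
$$\psi\ \text{ is }\ 2/e(w)\text{-Lipschitz on }\ \{y:|y-g(w)|<Ge(w)/4\}.\tag{4.4}$$
Indeed, if this interval meets $Y$, then $w\in Q^+$. By (W), each child $I$ of $Q$ whose image under $D$ meets the interval is within $G/2$ steps of the cell of $w$. The slope of $\psi$ on that image is $1/D(I)\le2/e(w)$.

For a path $\gamma$ from $s\in A$ to $t\in A$, regard $X$, $H$ and $\chi$ as functions of time $\tau\in[0,L]$, and define
$$\alpha_Q(\gamma)=u_Q(t)-u_Q(s)+\int_\gamma\psi(X)\,d\chi.\tag{4.5}$$
Note that $\chi=0$ at both ends of $\gamma$.

For almost every $\theta\in(0,1)$, the set $\{\chi<\theta\}$ consists of finitely many time intervals, which we call *stays*. The *increment* of a stay is the increment of $\psi(X)$ over it, except that we use the value $u_Q(s)$ at time $0$ and $u_Q(t)$ at time $L$. By the one-dimensional area formula,
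$$\alpha_Q(\gamma)=\int_0^1(\text{sum of the increments of all stays})\,d\theta.\tag{4.6}$$

Call a time *critical for $Q$* if $H\le1/N$ and $\operatorname{dist}(X,Y)\le\ell$ at that time. By (4.3), a stay without critical times has increment zero. At a critical time, $\gamma$ is within $K$ of some $w\in A$, and $g(w)$ is within $K+6$ of $Y$. Hence:

(C) At a critical time, $\gamma$ is within distance $3K$ of an endpoint of a child of $Q$.

If there are no critical times, then $\alpha_Q(\gamma)=0$. Otherwise let $R_Q$ be the smallest interval containing them, and let $T_Q$ be the time spent in the zone during $R_Q$. The number of stays meeting $R_Q$ exceeds the number of solutions of $\chi=\theta$ in $R_Q$ by at most one. The variation of $\chi$ on $R_Q$ is at most $NT_Q$. Hence
$$|\alpha_Q(\gamma)|\le N(1+NT_Q).\tag{4.7}$$

For paths of small excess we need lower bounds that are far better than (4.7). Put $\kappa=1/(N^2G)$.

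LEMMA 4.2. *Suppose that $s\le t$ and $\varepsilon\le\kappa$.*

*(a) If $L\le K/4$, then $\alpha_Q(\gamma)\ge\min\{u_Q(t)-u_Q(s),1\}$.*

*(b) If $L\le G/100$, then $\alpha_Q(\gamma)\ge-72$.*

*(c) In all cases, $\alpha_Q(\gamma)\ge-200K\log_2N$.*

*Proof.* (a) We prove the inequality more generally whenever $L\le K/4$, or $L\le G/100$ and $e(s)<1/4$. It is clear if $\chi$ vanishes along $\gamma$. By the definition of $H$,
$$\chi=0\quad\text{for }\tau\le\ell/2+r(s)\ \text{ and for }\ \tau\ge L-\ell/2-r(t).\tag{4.8}$$
So we may assume that $L>\ell+r(s)+r(t)$. Then $e(s)<1/4$ under either hypothesis.

Thus $s$ lies in a rough cell of level $k-1$, at distance at least $G/8$ from its endpoints, and $t$ lies in the same cell. If this cell is not $Q$, then by (C) both sides of the inequality vanish. Suppose that it is $Q$. Since $\sigma(s,t)\ge L-\varepsilon-\ell>r(s)$, (4.2) gives $u_k(t)-u_k(s)\ge3$. Therefore
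$$L=\ell+D(t)-D(s)+\varepsilon.$$

Let $f=\gamma(\tau)$ lie in the zone. For $v\le p$,
$$f(v)\ge\rho(p,t)-(L-\tau)=D(s)-D(p)+\tau-\varepsilon.$$
For the opposite estimate, note that $f(v)+f(s)\ge\ell+\sigma(s,v)$ for all $v\in A$. This follows from (4.1) if $|u_k(v)-u_k(s)|\ge3$. Otherwise it follows from (4.2) and $f(v)+f(s)\ge\ell+r(s)$. By (2.2),
$$f(p)\le\sup_v\big(\ell+\sigma(p,v)-f(v)\big)\le f(s)+\sigma(p,s)\le\tau+D(s)-D(p).$$
So in the zone $X$ differs from $D(s)+\tau-\ell/2$ by at most $\varepsilon$.

Replace $\psi(X)$ in (4.5) by the nondecreasing function $\Psi(\tau)=\psi(D(s)+\tau-\ell/2)$. The error is at most $N\varepsilon\cdot NL\le1$. Integration by parts and (4.8) give
$$\int\Psi\,d\chi=-\int\chi\,d\Psi\ge\psi(D(s)+r(s))-\psi(D(t)).$$
Hence $\alpha_Q(\gamma)\ge\psi(D(s)+r(s))-\psi(D(s))-1$. By (4.2) this is at least $2$.

(b) By what was just proved, we may assume that $e(s)\ge1/4$. We may also assume that there is a critical time, so that $s,t\in Q^+$ by (C). Then
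$$X(t)-X(s)=\rho(p,t)-\rho(p,s)\ge\sigma(s,t)\ge L-\varepsilon-\ell.$$
Since $X$ is $1$-Lipschitz, its total decrease along $\gamma$ is at most $\varepsilon+\ell\le5$. Its values stay within $L+2<G/16$ of $g(s)$, where $\psi$ is $8$-Lipschitz by (4.4). Integrating by parts and using (4.3) at both ends, we get
$$\alpha_Q(\gamma)\ge-8\ell+\int(1-\chi)\,d\psi(X)\ge-32-40.$$

(c) Let $\tau<\tau'$ be times in the zone, with base points $w,w'$, and write $r=r(w)$, $r'=r(w')$. The distance from $s$ to $\gamma(\tau)$ is at most $\tau$, and that from $\gamma(\tau')$ to $t$ is at most $L-\tau'$. By Lemma 4.1,
$$\tau'-\tau\le\sigma(s,t)-\sigma(s,w)-\sigma(w',t)+\varepsilon+3r+3r'.$$
The triangle inequality and the monotonicity of $\sigma$ give
$$\tau'-\tau\le\varepsilon+3r+3r'+\begin{cases}\sigma(w,w')&\text{if }w\le w',\\0&\text{if }w>w'.\end{cases}\tag{4.9}$$

We estimate the integrand in (4.6). Consider a stay $(\tau,\tau')$, neither the first nor the last, with negative increment. Let $\bar w$ be whichever of $w,w'$ has the larger weight. Then
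$$0<X(\tau)-X(\tau')\le7r(\bar w),$$
by (4.3) if $w\le w'$ and by (4.9) otherwise. The interval between these two values meets $Y$, so $w,w'\in Q^+$. By (4.3) and (4.4), $\psi$ is $2/e(\bar w)$-Lipschitz on that interval.

Group these stays according to the power $a$ of $2$ with $a\le e(\bar w)<2a$. For one group, let $\tau$ now be the earliest start and $\tau'$ the latest end. Their base points lie in $Q^+$, and $r,r'<2Ka$. By (4.9) and (4.3),
$$\tau'-\tau\le\max\{X(\tau')-X(\tau),0\}+25Ka.$$
So the total decrease of $X$ on $[\tau,\tau']$ is at most $25Ka$, and the group contributes at least $-50K$. There are at most $\lceil\log_2N\rceil$ groups.

If there is only one stay, its increment is nonnegative. Otherwise let $w$ be a base point at the end of the first stay. Lemma 4.1 gives
$$\sigma(s,w)+\sigma(w,t)\le\sigma(s,t)+7r(w).$$
Hence $w\ge s$ or $\sigma(s,w)\le7r(w)$, and in both cases $g(s)\le g(w)+7r(w)$. By (4.3) and (4.4), the first stay contributes at least $-20K$. The same argument applies to the last stay. Adding these bounds proves (c). □

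We return to the original unit of length; the numbers $\alpha_Q(\gamma)$ are unchanged. Fix $\nu$. For a path from $s\in Z_\nu$ to $t\in Z_\nu$ put
$$\alpha(\gamma)=u_0(t)-u_0(s)+\sum_{k=1}^{\nu}\lambda^k\sum_{Q\text{ rough of level }k-1}\alpha_Q(\gamma).\tag{4.10}$$
For $w\in Z_\nu$ let $\Delta(w)=\rho(s,w)+\rho(w,t)-\rho(s,t)$. Call $\gamma$ *irreducible* if $\Delta(w)\le4\operatorname{dist}(w,\gamma)$ for all $w\in Z_\nu$. Below, $C$, $C_1$ and $C_2$ denote constants that depend only on $C_0$, and in particular not on $\nu$.

LEMMA 4.3. *An irreducible path satisfies $|\alpha(\gamma)|\le C_1L$. If $s\le t$, it also satisfies $\alpha(\gamma)\ge\rho(s,t)/40-C_2\varepsilon$.*

*Proof.* Call $Q$ *active* if it has a critical time. We claim that at most $16$ cells of each level $k-1<\nu$ are active. By (C) and irreducibility, an active cell contains a point $w$ with $\Delta(w)\le12K\lambda^k<3\lambda^{k-1}$. Each $\rho_j$ contributes a nonnegative amount to $\Delta(w)$. Looking at $j=k-1$, we see that $u_{k-1}(w)$ is within $3$ of $u_{k-1}(s)$ or of $u_{k-1}(t)$. Rough cells are marked, so $u_{k-1}(Q)=1$, and the claim follows.

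Next we show that, for every $y>0$,
$$\sum_{k\le\nu,\ \lambda^k<y}\lambda^k\sum_Q|\alpha_Q(\gamma)|\le C(y+\varepsilon).\tag{4.11}$$
Let $R$ be the union of the time intervals $R_Q$ of the active cells in this sum. The zones are disjoint, so (4.7) bounds the sum by $32Ny+16N^2|R|$.

By (C), the positions of $\gamma$ at the two ends of $R_Q$ are at most $10M\lambda^k$ apart. For any family of disjoint time intervals, the total length exceeds the sum of these distances by at most $\varepsilon$. A finite union of intervals is covered by two subfamilies of disjoint intervals. Hence $|R|\le Cy+2\varepsilon$, which proves (4.11).

At a level with $\lambda^k\ge L$ the path does not reach the zone, and $|u_k(t)-u_k(s)|\le1$. These levels and the term with $u_0$ therefore contribute at most $\rho(s,t)$ in absolute value. Now (4.11) with $y=L$ gives $|\alpha(\gamma)|\le C_1L$.

Let $s\le t$ and write $\rho=\rho(s,t)$. If $\varepsilon\ge\kappa\rho/20$, the second assertion follows from the first. Assume that $\varepsilon<\kappa\rho/20$, so that $L\le2\rho$. By (4.11), the levels with $\lambda^k<\varepsilon/\kappa$ contribute at least $-C\varepsilon$. Lemma 4.2 applies at all other levels, which we divide into three ranges.

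- The levels with $\lambda^k<100L/G$ contribute at least $-16\cdot200K\log_2N\cdot200L/G$. By (3.1) this is at least $-L/100$.
- The levels with $100L/G\le\lambda^k<4L/K$ contribute at least $-16\cdot72\cdot8L/K\ge-L/100$.
- At the remaining levels every term is nonnegative, and so is the term with $u_0$.

Let $I$ be a principal cell attaining $b=b([s,t])$, and let $k$ be its level. Then $\lambda^k\ge b\ge\max\{\lambda^\nu,\rho/20\}$. So $k\le\nu$, $\varepsilon\le\kappa\lambda^k$ and $L\le40\lambda^k$. If $k=0$, the term with $u_0$ equals $b$. If $k\ge1$, Lemma 4.2(a) shows that the parent of $I$ contributes at least $b$. Therefore
$$\alpha(\gamma)\ge\rho/20-L/50-C\varepsilon\ge\rho/40-C_2\varepsilon.\qquad\square$$

*Proof of Proposition 4.1.* We may assume that $C_2\ge2C_1\ge2$. Put $\varphi(s,t)=\rho(s,t)/40$ if $s\le t$, and $\varphi(s,t)=-C_1\rho(s,t)$ if $s>t$. We claim that every path with endpoints in $Z_\nu$ satisfies
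$$\alpha(\gamma)\ge\varphi(s,t)-C_2\varepsilon.\tag{4.12}$$
For irreducible paths this is Lemma 4.3.

Otherwise $\gamma$ passes at distance less than $\Delta(w)/4$ from some $w\in Z_\nu$. Insert a geodesic to $w$ and back. This does not change $\alpha$, and it splits $\gamma$ into paths from $s$ to $w$ and from $w$ to $t$. Their excesses add up to at most $\varepsilon-\Delta(w)/2$. Moreover,
$$\varphi(s,w)+\varphi(w,t)\ge\varphi(s,t)-C_1\Delta(w).$$
This is immediate if $s>t$ or $s\le w\le t$. If $w<s\le t$, it follows from $\rho(w,t)\ge\rho(s,t)$ and $\Delta(w)\ge\rho(s,w)$. The case $s\le t<w$ is symmetric.

So (4.12) for the two pieces implies (4.12) for $\gamma$. Since $Z_\nu$ is finite, the positive values of $\Delta$ over all triples in $Z_\nu$ have a positive minimum. Each splitting thus lowers the excess by a fixed amount, and (4.12) follows by induction.

Put $\eta=1/(4C_2)$ and $\delta=\eta/40$. By (4.5) and (4.10), $\eta\alpha(\gamma)=V(t)-V(s)+\Omega(\gamma)$, where $\Omega$ is a finite sum of integrals and is defined and additive on all paths in $E$. Since $L=\rho(s,t)+\varepsilon$, (4.12) gives
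$$\eta\alpha(\gamma)+(1-\delta)L\ge\eta\varphi(s,t)+(1-\delta)\rho(s,t).$$
The right side equals $\rho(s,t)$ if $s\le t$, and it is at least $\rho(s,t)/2$ if $s>t$. □

## 5. Classification of solution curves and application to optimization problems

THEOREM 5.1. *(a) If $h:\mathbb R^n\to\mathbb R^{n-1}$ is locally Lipschitz and scalarly infine at a zero $x_0$, then $x_0$ has a neighbourhood in $h^{-1}(0)$ which is a quasiarc.*

*(b) Conversely, let $A$ be a quasiarc with constant $C_0$. There exist $n\ge2$, a Lipschitz map $h:\mathbb R^n\to\mathbb R^{n-1}$ which is scalarly infine at every point of $\mathbb R^n$, and a bi-Lipschitz embedding $x:A\to h^{-1}(0)$. This embedding maps $A$ without its endpoints onto a relatively open subset of $h^{-1}(0)$. The number $n$ and the distortion of $x$ are bounded in terms of $C_0$.*

*Proof.* Part (a) is Proposition 2.1. For (b), rescale $A$ to diameter $1$ and replace its metric by $\rho$, using Lemma 3.2. Take $\delta$ from Proposition 4.1, and take $x=(x_1,\dots,x_n)$ from Proposition 3.1 applied with $\delta/2$. Then
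$$(1-\delta/2)\rho(s,t)\le\|x(t)-x(s)\|_\infty\le\rho(s,t).$$
So $x^{-1}$ extends to a map $\pi:(\mathbb R^n,\|\cdot\|_\infty)\to E$ with Lipschitz constant $(1-\delta/2)^{-1}$.

Fix $\nu$, and take $V$ and $\Omega$ from Proposition 4.1. We modify McShane's extension formula [13] by putting, for $f\in E$,
$$\Phi_i(f)=\inf\big\{x_i(s)-V(s)+\Omega(\gamma)+(1-\delta)\operatorname{length}\gamma\big\}.$$
The infimum is over all $s\in Z_\nu$ and all paths $\gamma$ from $s$ to $f$. By Proposition 3.1, $x_i(t)-x_i(s)$ is at most $\rho(s,t)$ if $s\le t$, and at most $\rho(s,t)/2$ if $s>t$. Proposition 4.1 therefore gives
$$\Phi_i(t)=x_i(t)-V(t)\qquad(t\in Z_\nu).$$

Let $\gamma$ be a geodesic from $f$ to $f'$. Concatenating with $\gamma$ and with its reverse shows that $\Phi_i$ is finite everywhere and that
$$|\Phi_i(f')-\Phi_i(f)-\Omega(\gamma)|\le(1-\delta)\|f-f'\|_\infty.$$
The term $\Omega(\gamma)$ does not depend on $i$. Hence every difference $\Phi_i-\Phi_j$ is $2(1-\delta)$-Lipschitz.

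Define $h^\nu:\mathbb R^n\to\mathbb R^{n-1}$ by
$$h^\nu_i(z)=z_i-z_n-(\Phi_i-\Phi_n)(\pi z)\qquad(1\le i<n).$$
These maps are uniformly Lipschitz, and $h^\nu$ vanishes on $x(Z_\nu)$. The sets $Z_\nu$ increase and have dense union. So a subsequence of $h^\nu$ converges locally uniformly to a Lipschitz map $h$ vanishing on $x(A)$.

Let $\mu\in\mathbb R^{n-1}$ be nonzero, and extend it to $\tilde\mu\in\mathbb R^n$ with coordinate sum zero. Then $\tilde\mu$ is a nonnegative combination of differences of two coordinate vectors, with total weight $\|\tilde\mu\|_1/2$. Therefore the function $z\mapsto\langle\mu,h^\nu(z)\rangle-\langle\tilde\mu,z\rangle$ is $\vartheta\|\tilde\mu\|_1$-Lipschitz for $\|\cdot\|_\infty$, where
$$\vartheta=\frac{1-\delta}{1-\delta/2}<1.$$
The same holds for $h$. With $v=(\operatorname{sign}\tilde\mu_i)_i$ we obtain
$$\langle\xi,v\rangle\ge(1-\vartheta)\|\tilde\mu\|_1>0\qquad\text{for all }z\in\mathbb R^n,\ \xi\in\partial\langle\mu,h\rangle(z).\tag{5.1}$$
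Thus $h$ is scalarly infine everywhere.

By Proposition 2.1, $h^{-1}(0)$ is a topological $1$-manifold without boundary. A continuous injection of an open interval into such a manifold has open image. □

COROLLARY 5.1. *Let $d\ge1$ be an integer and let $0<a<1$. For some $n>d$ there is a Lipschitz map $h:\mathbb R^n\to\mathbb R^{n-d}$, scalarly infine everywhere, such that a relatively open subset $U$ of $h^{-1}(0)$ is bi-Lipschitz equivalent to $(0,1)^d$ with the metric $|s-t|^a$. Every nonempty open part of $U$ has Hausdorff dimension $d/a$, so it is not the image of a subset of $\mathbb R^d$ under a Hölder map of exponent greater than $a$. The set $U$ contains no nonconstant rectifiable curve.*

*Proof.* The interval $[0,1]$ with the metric $|s-t|^a$ is a quasiarc. Apply Theorem 5.1(b), and take $d$ copies of the resulting system in separate groups of variables. The product is scalarly infine: apply (5.1) in a group whose multiplier is nonzero. The remaining assertions are standard properties of the metric $|s-t|^a$. □

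COROLLARY 5.2. *Let $h$ and $U$ be as in Corollary 5.1 with $d=1$. For every locally Lipschitz $f:\mathbb R^n\to\mathbb R$, every $z\in U$ is a Kuhn–Tucker point of the problem*
$$\text{minimize }f(x)\quad\text{subject to }h(x)=0.$$
*More precisely, $0\in\partial(f+\langle\mu,h\rangle)(z)\subset\partial f(z)+\sum_i\mu_i\partial h_i(z)$ for some $\mu$.*

*Proof.* Suppose that all matrices in $\partial(f,h)(z)$ were invertible. By Clarke's inverse function theorem [5, Theorem 7.1.1], $U$ would contain a nonconstant Lipschitz curve, contrary to Corollary 5.1. So (2.1) gives $(\mu_0,\mu)\ne0$ with $0\in\partial(\mu_0f+\langle\mu,h\rangle)(z)$. Since $h$ is scalarly infine, $\mu_0\ne0$, and we divide by it. □

REMARK 5.1. For equality constraints on $\mathbb R^n$, condition (CQ) of [15] reads $0\notin\sum_i\mu_i\partial h_i(x_0)$ for all $\mu\ne0$. It implies that $h$ is scalarly infine at $x_0$, so Theorem 5.1(a) holds under (CQ). In (CQ), however, the subgradients of different components are chosen independently, whereas our construction relies on the cancellation of the common term $\Omega$. We do not know which quasiarcs occur under (CQ). For two or more degrees of freedom, Corollary 5.1 gives examples but not a classification.

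## References

1. Alberti, G., Bianchini, S. and Crippa, G. (2013), Structure of level sets and Sard-type properties of Lipschitz maps, *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* 12, 863–902.
2. Arutyunov, A. V., Izmailov, A. F. and Zhukovskiy, S. E. (2020), Continuous selections of solutions for locally Lipschitzian equations, *J. Optim. Theory Appl.* 185, 679–699.
3. Assouad, P. (1983), Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111, 429–448.
4. Bartl, D. and Fabian, M. (2021), Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping theorem easily?, *J. Math. Anal. Appl.* 497, 124858.
5. Clarke, F. H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
6. David, G. C., Eriksson-Bique, S. and Vellis, V. (2023), Bi-Lipschitz embeddings of quasiconformal trees, *Proc. Amer. Math. Soc.* 151, 2031–2044.
7. Har-Peled, S. and Mendel, M. (2006), Fast construction of nets in low-dimensional metrics and their applications, *SIAM J. Comput.* 35, 1148–1184.
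8. Herron, D. A. and Meyer, D. (2012), Quasicircles and bounded turning circles modulo bi-Lipschitz maps, *Rev. Mat. Iberoam.* 28, 603–630.
9. Isbell, J. R. (1964), Six theorems about injective metric spaces, *Comment. Math. Helv.* 39, 65–76.
10. Izmailov, A. F. (2014), On a problem of existence of a nondegeneracy subspace for a convex compact family of epimorphisms. In: *Theoretical and Applied Problems of Nonlinear Analysis*, Computing Center RAS, Moscow (in Russian).
11. Kondo, K. (2022), Approximations of Lipschitz maps via Ehresmann fibrations and Reeb's sphere theorem for Lipschitz functions, *J. Math. Soc. Japan* 74, 521–548.
12. Lang, U. (2013), Injective hulls of certain discrete metric spaces and groups, *J. Topol. Anal.* 5, 297–331.
13. McShane, E. J. (1934), Extension of range of functions, *Bull. Amer. Math. Soc.* 40, 837–842.
14. Pourciau, B. H. (1977), Analysis and optimization of Lipschitz continuous mappings, *J. Optim. Theory Appl.* 22, 311–351.
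15. Sach, P. H., Lee, G. M. and Kim, D. S. (2003), Infine functions, nonsmooth alternative theorems and vector optimization problems, *J. Global Optim.* 27, 51–81.
16. Tukia, P. and Väisälä, J. (1980), Quasisymmetric embeddings of metric spaces, *Ann. Acad. Sci. Fenn. Ser. A I Math.* 5, 97–114.
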